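# Full Eigenstate Thermalization for an Ancilla Coupled to a Haar-Random Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single qubit coupled to a Haar-random Floquet environment is predicted to make the stationary states non-uniformly distributed. We determine the resulting statistics. Our setting is an ancilla of fixed dimension, coupled by any gate that contracts its traceless observables at a fixed positive rate. We condition a fixed number of eigenstates on their quasienergies, which are arbitrary outside an exponentially small set and may be closer than a level spacing. For sources of small operator norm, we prove that the joint generating function of their matrix elements is given, up to a bounded factor, by the free cumulants of the time-evolved observables. This establishes the Foini–Kurchan form of the eigenstate thermalization hypothesis in this model, at every order, for individual eigenstates and with its full frequency dependence. The ancilla sees maximum-entropy statistics at all orders if and only if one application of the gate makes its algebra asymptotically free from its image.

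---

Free probability describes observables in a Haar-distributed eigenbasis. Physical eigenbases are not Haar distributed, and it is important to know how much of the description survives. Altland, Divi, Micklitz and Rezaei [1] studied the smallest departure, one qubit coupled to a Haar-random Floquet environment. Their path integral gives a correction to the free two-point function that outlasts the relaxation of the qubit. They attributed it to non-uniformly distributed stationary states, expected that higher correlations are affected too, and asked about the consequences for the eigenstate thermalization hypothesis (ETH).

The relevant form of that hypothesis is the *full ETH* of Foini and Kurchan [2]. In dimension $D$, a cyclic product of $m$ matrix elements between distinct eigenstates should have mean $D^{1-m}$ times a smooth function of the energies. These functions should be the Fourier transforms of time-dependent free cumulants [3]. A related maximum-entropy ansatz for the joint law of a few eigenstates was proposed in Ref. [4]. Such statements are delicate. A cyclic product fluctuates on the scale $D^{-m/2}$, far above its mean when $m\ge3$, and correlation functions at fixed times see only its average over macroscopic energy windows.

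For a Haar eigenbasis, the full ETH holds with constant functions and is encoded in spherical integrals of finite rank [5–7]. For Wigner matrices, optimal bounds and Gaussian fluctuations of matrix elements are known [8]. For polynomials in Wigner matrices, whose linearizations have an ancilla structure, a weak mesoscopic form of eigenvector ergodicity enters the recent proof of bulk universality [9]. On the dynamical side, free cumulants have been computed for a subsystem coupled to a bath that is redrawn at each step [10] or is dual-unitary [11]. Their agreement with eigenstate correlations was tested numerically in Ref. [11].

Here we prove the full ETH for the model of Ref. [1] at any fixed nonzero coupling, and for all other gates with a relaxation gap. To our knowledge, this is the first proof for individual eigenstates with frequency-dependent ETH functions. We state the results first. The proof of the theorem occupies the Supplemental Material (SM).

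*Model:—* Let $\mathcal H=\mathbb C^N\otimes\mathbb C^q$, with $q\ge2$ fixed and $D=Nq$. The Floquet operator is

$$U=V(W\otimes 1),\tag{1}$$

where $W$ is Haar distributed on $\mathrm U(N)$ and $V$ is a deterministic unitary. We omit identity factors from now on. Write $\langle A\rangle=D^{-1}\operatorname{Tr}A$, let $\mathcal B=1\otimes M_q$ be the ancilla algebra, and let $E$ be the normalized partial trace over the environment. Our only assumption concerns the channel $\Phi(b)=E(VbV^*)$:

$$\|\Phi(b)\|_2\le(1-\eta)\|b\|_2\qquad\text{for all traceless }b\in\mathcal B .\tag{2}$$

Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $\eta>0$ is independent of $N$. A fixed gate on the ancilla and a few environment qubits satisfies (2) exactly when $\mathcal B\cap V\mathcal BV^*=\mathbb C1$.

*Dynamical free cumulants:—* Replace $W$ by a Haar unitary element $w$ that is free from $M_N$ and commutes with $\mathcal B$. Put $u=Vw$ and $A(t)=u^tAu^{-t}$. This is the large-$N$ dynamics at fixed times. With $\kappa_m$ the free cumulants [15], define

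$$F_m(A_1,\dots,A_m;\theta_1,\dots,\theta_m)=\sum_{t_2,\dots,t_m\in\mathbb Z}\kappa_m\big(A_1(t_1),\dots,A_m(t_m)\big)\,e^{-i\sum_lt_l(\theta_l-\theta_{l+1})},\tag{3}$$

where $t_1=0$ and $\theta_{m+1}=\theta_1$. The sum converges exponentially (SM, Lemma 1), so $F_m$ is analytic in the phases. For a $k\times k$ block matrix $T=(T_{ij})$ of operators on $\mathcal H$, set

$$\Lambda_\theta(T)=\sum_{m\ge1}\frac1m\sum_{i_1,\dots,i_m=1}^kF_m(T_{i_1i_2},\dots,T_{i_mi_1};\theta_{i_1},\dots,\theta_{i_m}).\tag{4}$$

*Eigenstate distribution:—* Draw $W$, and then a uniformly random ordered $k$-tuple of distinct normalized eigenstates, $U\psi_i=e^{i\theta_i}\psi_i$, each multiplied by an independent uniform phase. Write $\langle i|A|j\rangle=\psi_i^*A\psi_j$. Let $\mathbb E_\theta$ be the expectation conditioned on $\theta=(\theta_1,\dots,\theta_k)$.

**Theorem.** *Fix $q$, $k$ and $\eta$. There are $c,C>0$ such that the following holds for all $N\ge C$ and all gates obeying (2).*

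*The spectrum of $U$ is almost surely simple. There is a set $\Theta\subset[0,2\pi)^k$ whose complement has Lebesgue measure and probability at most $e^{-cD}$. On $\Theta$, the law of $\theta$ has a density between $c$ and $C$ times $\prod_{i<j}\min(1,D|e^{i\theta_i}-e^{i\theta_j}|)^2$.*

*For $\theta\in\Theta$ and every complex $T$ with operator norm $\|T\|\le c$, the series (4) converges and*

$$\mathbb E_\theta\exp\Big(D\sum_{i,j}\langle i|T_{ij}|j\rangle\Big)=\exp\big(D\Lambda_\theta(T)+\varepsilon_\theta(T)\big),\tag{5}$$

*where $\varepsilon_\theta$ is holomorphic and $|\varepsilon_\theta(T)|\le C\|T\|$.*

The observables $T_{ij}$ may act on the whole system and may depend on $V$. There is no average over an energy window. For $k=1$ there is no exceptional set, because invariance under $W\to e^{i\varphi}W$ makes $\psi_1$ independent of $\theta_1$.

*Full ETH:—* Differentiating (5) gives all correlations of matrix elements.

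**Corollary 1.** *In the setting of the theorem, let $\theta\in\Theta$ and $\|A_l\|\le1$. The classical joint cumulant of $\langle i_1|A_1|j_1\rangle,\dots,\langle i_m|A_m|j_m\rangle$ under $\mathbb E_\theta$ is*

$$D^{1-m}\sum_\pi F_m(A_{\pi(1)},\dots,A_{\pi(m)};\theta_{i_{\pi(1)}},\dots,\theta_{i_{\pi(m)}})+O\big((Cm/D)^m\big).\tag{6}$$

*The sum runs over permutations with $\pi(1)=1$ and $j_{\pi(l)}=i_{\pi(l+1)}$ for all $l$ modulo $m$. In particular,*

$$\mathbb E_\theta\big[\langle1|A_1|2\rangle\langle2|A_2|3\rangle\cdots\langle k|A_k|1\rangle\big]=D^{1-k}\big[F_k(A_1,\dots,A_k;\theta)+O(D^{-1})\big].\tag{7}$$

*If the edges $i_l\to j_l$ form a cactus of $n$ directed cycles, the mean of the product is $D^{n-m}[\prod_{\rm cycles}F+O_m(D^{-1})]$.*

*Proof.* Put $T=\sum_lx_le_{i_lj_l}\otimes A_l$ in the logarithm of (5) and apply $\partial_{x_1}\cdots\partial_{x_m}$ at zero. Cyclic symmetry of $F_m$ gives the main term. Cauchy's estimate on $|x_l|\le c/m$ gives the error.

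By phase invariance, a cumulant vanishes unless each index has as many incoming as outgoing edges. In a cactus, only unions of cycles have this property. A cumulant of order $s$ is $O_s(D^{1-s})$, so the partition into single cycles dominates the moment. ∎

Equation (7) and the cactus factorization are the postulates of Refs. [2, 3]. Equation (6) also describes a single stationary state. The $m$th cumulant of $\langle1|A|1\rangle$ is

$$\frac{(m-1)!}{D^{m-1}}\sum_{t_2,\dots,t_m}\kappa_m\big(A,A(t_2),\dots,A(t_m)\big)+O_m(D^{-m}).\tag{8}$$

For $m=2$ this is the variance formula familiar from semiclassical arguments [16].

*The single qubit:—* The gate of Ref. [1] is $V=\exp[-i(G\otimes\sigma^++G^*\otimes\sigma^-)]$, where $G$ has independent complex Gaussian entries of variance $\gamma/N$. We condition on $G$. The two polar factors of $G$ are asymptotically free. Hence $\Phi$ converges in probability to the channel $\sigma_a\mapsto\lambda_a\sigma_a$, with

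$$\lambda_1=\lambda_2=\big(\overline{\cos s}\big)^2,\qquad\lambda_3=\overline{\cos2s},$$

where $s$ has the quarter-circle law on $[0,2\sqrt\gamma]$. For each fixed $\gamma>0$, condition (2) therefore holds with probability tending to one.

By (6), the components of the Bloch vector of an eigenstate, multiplied by $\sqrt D$, converge to independent centered Gaussians with variances

$$\frac{1+\lambda_a}{1-\lambda_a}.$$

The Haar value is $1$. For small $\gamma$ the three variances are asymptotic to $2/\gamma$, $2/\gamma$ and $1/\gamma$. These are the coefficients of $D^{-2}\langle A\sigma_aB\sigma_a\rangle$ in the stationary offset found in Ref. [1].

*Maximum entropy:—* Ref. [1] also asks when the coupled system becomes equivalent to a maximum-entropy ensemble. For the leading eigenstate correlations of ancilla observables, there is an exact answer.

**Corollary 2.** *For a sequence of gates obeying (2) with fixed $q,\eta$ and $N\to\infty$, the following are equivalent.*

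*(a) For every $k$ and all $A_1,\dots,A_k\in\mathcal B$, the left side of (7) times $D^{k-1}$ converges, uniformly on $\Theta$, to its Haar value $\kappa_k(A_1,\dots,A_k)$.*

*(b) The algebras $\mathcal B$ and $V\mathcal BV^*$ are asymptotically free.*

*Proof.* The functions $F_k$ are uniformly bounded. So (a) forces their nonconstant Fourier coefficients to vanish in the limit. By (3), these include all mixed free cumulants of $\mathcal B(0)=\mathcal B$ and $\mathcal B(1)=V\mathcal BV^*$, which gives (b).

Conversely, the Markov property in Lemma 1(i) expresses joint moments of all the $\mathcal B(t)$ as universal polynomials in those of $\mathcal B(0)$ and $\mathcal B(1)$. A free family of copies of $M_q$ has the same Markov property. Thus (b) makes all the $\mathcal B(t)$ asymptotically free. Dominated convergence in (3) gives (a). ∎

Two free copies of $M_q$ generate an infinite-dimensional algebra. Hence *no gate on a bounded number of qubits satisfies (b), however strong it is.* For example, swapping the ancilla qubit with one environment qubit erases its state in one step, and gives $F_2$ its Haar value on $\mathcal B$. Yet $\kappa_4(\sigma_3,\sigma_3(1),\sigma_3,\sigma_3(1))=1$, so $F_4$ contains the Fourier mode $e^{i(\theta_1-\theta_2+\theta_3-\theta_4)}$ with coefficient one.

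*Summary and Discussion:—* The ancilla changes the eigenstate statistics at leading order, but free probability still describes them. The static free cumulants of the Haar theory are replaced by the dynamical sums (3), and this replacement remains valid below the level spacing.

The mechanism is a constraint. Since $W$ does not act on the ancilla, an eigenstate $\psi$ has the same reduced density matrix as $V^*\psi$. We derive an exact density for $k$ eigenstates on the resulting constraint manifold by the Kac–Rice method. That method was applied to eigenpairs by Fyodorov [12], and to one eigenvector of the Rosenzweig–Porter model in Ref. [13]. We control its Jacobian with Zirnbauer's color–flavor transformation [14], which is also the tool of Ref. [1]. What remains is a saddle point in a fixed number of variables, whose value is (4).

Our constants depend on the gap and on the ancilla dimension. We do not treat couplings that vanish as $D\to\infty$, or ancillas that grow with $D$.

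---

# Supplemental Material

Constants $c,C$ depend only on $q,k,\eta$ unless indicated. We write $\asymp$ for two-sided bounds with such constants. We take $N$ large and assume, without loss, that $\eta\le1/2$.

Put $p=kq$ and $z_i=e^{i\theta_i}$, and identify $\mathbb C^k\otimes\mathcal H=\mathbb C^N\otimes\mathbb C^p$. On this space let $\tau=D^{-1}\operatorname{Tr}$, so that $\tau(1)=k$, and let $E$ be the normalized partial trace onto $M_p$. A matrix $X\in M_p$ has $q\times q$ blocks $X_{ij}$. Removing the trace part of each block gives $X^\circ\in M_p^\circ$. Define

$$\mathbb V=\operatorname{diag}(\bar z_i)\otimes V,\qquad\Phi_\theta(X)=E(\mathbb VX\mathbb V^*)=\big(\bar z_iz_j\Phi(X_{ij})\big)_{ij}.$$

By (2), $\Phi_\theta$ contracts $M_p^\circ$ by the factor $1-\eta$.

For $\phi\in\mathbb C^N\otimes\mathbb C^p$, let $\rho(\phi)=\operatorname{Tr}_N\phi\phi^*$. If $\rho(\phi)>0$, then $\phi=\rho^{1/2}\mathsf x$, where $\mathsf x$ is an orthonormal $p$-frame in $\mathbb C^N$. In these polar coordinates, Lebesgue measure is

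$$d\phi=\text{const}\cdot(\det\rho)^{N-p}\,d\rho\,d\mathsf x .\tag{S1}$$

Let $\mathcal S$ be the manifold of orthonormal $k$-frames $\Psi=(\psi_1,\dots,\psi_k)$ in $\mathcal H$, regarded as vectors in $\mathbb C^k\otimes\mathcal H$. It is the set where $q\rho(\Psi)=1+r$ with $r\in M_p^\circ$. Its invariant measure is (S1) with $dr$ in place of $d\rho$. The exponent in (5) is $D\,\Psi^*T\Psi$.

## I. Free dynamics

Let $\mathcal N_{<t}$ and $\mathcal N_{\ge t}$ be the algebras generated by all $A(s)$, $A\in M_D$, with $s<t$ and $s\ge t$ respectively. Let $E_t$ be the trace-preserving conditional expectation onto $\mathcal B(t)$.

**Lemma 1.** *(i) The algebras $\mathcal N_{<t}$ and $\mathcal N_{\ge t}$ contain $\mathcal B(t)$ and are free with amalgamation over it.*

*(ii) $|\kappa_m(A_1(t_1),\dots,A_m(t_m))|\le C_me^{-c_m\max|t_l-t_{l'}|}\prod_l\|A_l\|$.*

*Proof.* (i) By stationarity, take $t=0$. Each $b\in\mathcal B$ equals both $b(0)$ and $(VbV^*)(-1)$. The algebras $w^jM_Nw^{-j}$, $j\in\mathbb Z$, are free. Let $\mathcal A_-$ and $\mathcal A_+$ be generated by those with $j<0$ and $j\ge0$. Then $\mathcal N_{<0}\subset\mathcal A_-\otimes M_q$ and $\mathcal N_{\ge0}\subset\mathcal A_+\otimes M_q$, and these are free over $M_q$.

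(ii) Suppose the times split into two nonempty groups, $t_l<a$ and $t_l\ge a'$, with $a\le a'$. Put $h=\lfloor(a+a')/2\rfloor$ and $\delta=(1-\eta)^{(a'-a)/2}$.

By (i), $E_hy=E_hE_{h+1}\cdots E_{a'}y$ for $y\in\mathcal N_{\ge a'}$. Similarly $E_hx=E_hE_{h-1}\cdots E_ax$ for $x\in\mathcal N_{<a}$. Each step between neighboring copies of $\mathcal B$ acts as $\Phi$ or its adjoint. So for $x$ in either algebra,

$$\|E_hx-\langle x\rangle\|\le C\delta\|x\|.$$

Alternating products of $E_h$-centered elements have zero trace. Hence alternating products of at most $m$ bounded traceless elements have trace $O_m(\delta)$. By successive centering, each mixed moment is within $O_m(\delta)$ of its value for two free algebras. The mixed cumulants are therefore $O_m(\delta)$. Choosing the largest gap between the times proves (ii). ∎

## II. Color–flavor transformation

We need a two-sided estimate that is uniform in all quasienergy separations. Put

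$$\mu_{ij}=1+n|z_i-z_j|,\qquad\mathcal D_n(\theta)=n^{k^2}\prod_{i<j}\mu_{ij}^{-2}.$$

**Lemma 2.** *Let $\mathbb A$ be unitary on $\mathbb C^n\otimes\mathbb C^p$. Suppose that $\Phi_{\mathbb A}(X)=E(\mathbb AX\mathbb A^*)$ satisfies $\|\Phi_{\mathbb A}-\Phi_\theta\|\le C_0/n$. Then for large $n$ and Haar $W\in\mathrm U(n)$,*

$$\mathbb E|\det(1-\mathbb AW)|^2\asymp\mathcal D_n(\theta),$$

*with constants that also depend on $C_0$.*

### A. Integral representation

Let $K(s)=\mathbb E[\det(1-s\mathbb AW)\overline{\det(1-\mathbb AW)}]$. Components of different degree in $W$ are orthogonal, so $K$ is a polynomial of degree $np$ with nonnegative coefficients. Thus

$$K(s)\le K(1)\le s^{-np}K(s)\qquad(0<s\le1).$$

It suffices to estimate $K(s)$ at $s=1-L/n$ for one large constant $L$. We assume $n\ge L^2$. Until $L$ is chosen, all constants are independent of it.

The fermionic color–flavor transformation [14], after the Grassmann integration, states that

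$$K(s)=c_n\int_{M_p}\frac{\det(1+sZ^*\mathbb AZ\mathbb A^*)}{\det(1+Z^*Z)^{n+2p}}\,dZ.\tag{S2}$$

The numerator is an $np\times np$ determinant and the denominator a $p\times p$ one. The normalization $K(0)=1$ gives $c_n\asymp n^{p^2}$.

### B. Contour

Only differences of phases matter. After relabeling, we may assume $0=\theta_1\le\dots\le\theta_k\le2\pi(1-1/k)$. For a small constant $\epsilon$, put $v=\operatorname{diag}(e^{i\epsilon},\dots,e^{ik\epsilon})\otimes1_q$ and $X_v=vXv^*$. We claim that $Z^*$ may be replaced by $Z_v^*$ throughout (S2).

Treat $Z$ and $\tilde Z=Z^*$ as independent variables. They are coordinates on the complex manifold of rank-$p$ idempotents in $M_{2p}$, through

$$\Pi=\binom1Z(1+\tilde ZZ)^{-1}(1,\ \tilde Z).$$

The form $\det(1+\tilde ZZ)^{-2p}dZ\,d\tilde Z$ is the $\mathrm{GL}_{2p}$-invariant holomorphic volume form of this manifold. The rest of the integrand is a polynomial in $\Pi$:

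$$f=\frac{\det(1+s\tilde Z\mathbb AZ\mathbb A^*)}{\det(1+\tilde ZZ)^n}=\frac{\det\big(1-\Pi+\Pi(\mathbb A\oplus s\mathbb A)\Pi\big)}{\det\mathbb A}.$$

The contour in (S2) is the compact cycle of orthogonal projections $P$. Deform it to the cycle of idempotents with range $\operatorname{ran}P$ and kernel $\ker P_v$, where $v$ acts on both copies of $\mathbb C^p$. This is possible because $\|P-P_v\|\le C\epsilon<1$. Stokes' theorem proves the claim, since $Z\mapsto Z_v$ has determinant one. On the new cycle, the modulus of the volume form is comparable to the invariant probability measure $dP$.

### C. Global bound

On $M_p$, and on $M_{2p}=M_2\otimes M_p$, define a seminorm by

$$[X]^2=\|X^\circ\|_2^2+\sum_{i,j}|z_i-z_j|\,\|X_{ij}\|_2^2 .$$

It is uniformly equivalent to $\max_d\|dX-Xd\|$, where $d$ runs over the ancilla unitaries and the $k$ matrices $\operatorname{diag}_i(|z_i-z_j|^{1/2})$. This equivalent seminorm obeys the Leibniz rule, which we use to bound products and inverses.

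We have $\|(1-\Phi_\theta)X\|_2\le C[X]$, and likewise for $\Phi_\theta^*$. Moreover,

$$|\operatorname{tr}X^*(1-\Phi_\theta)Y|\le2[X][Y],\qquad\operatorname{Re}\operatorname{tr}X_v^*(1-\Phi_\theta)X\ge c\epsilon[X]^2,\tag{S3}$$

with $c$ independent of $\epsilon$. Only the last inequality needs comment. On traceless blocks the coefficient is at least $\cos(k\epsilon)-1+\eta\ge\eta/2$. On the scalar part of block $ij$ with $i>j$, put $\alpha=(i-j)\epsilon$ and $\vartheta=\theta_i-\theta_j$. The coefficient is

$$\cos\alpha-\cos(\alpha+\vartheta)=2\sin(\vartheta/2)\sin(\alpha+\vartheta/2)\ge|z_i-z_j|\sin\epsilon,$$

provided $\epsilon\le\pi/k^2$. Block $ji$ gives the same value.

Let $\Sigma=0\oplus1_p$ and $\mathsf s=1-(L/n)\Sigma$. With determinants taken on the range of $P$,

$$|f|^2=\frac{\det(P\mathbb A^*\mathsf sP_v\mathsf s\,\mathbb AP)}{\det(PP_vP)^n}.$$

We use concavity of $\log\det$ twice. First average the matrix in the numerator over conjugation by $\mathrm U(n)$. Then linearize at $PP_vP$. With $G=(PP_vP)^{-1}$ on $\operatorname{ran}P$, this gives

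$$\begin{aligned}2\log|f|&\le n\operatorname{tr}G\big(\mathsf s\,\Phi_{\mathbb A}^*(P_v)\,\mathsf s-P_v\big)\\&\le n\operatorname{tr}G(\Phi_\theta^*-1)P_v-2L\operatorname{Re}\operatorname{tr}(\Sigma P_vG\Sigma)+CL[P]+C .\end{aligned}$$

Now $G=P(1-\delta^2)^{-1}$ with $\delta=P-P_v$. We have $\|\delta\|\le C\epsilon$, $[\delta]\le C\epsilon[P]$ and $\|\delta\Sigma\|_2\le C\epsilon\|P\Sigma\|_2$. Therefore

$$[G-P]\le C\epsilon^2[P],\qquad\|(G-P)\Sigma\|_2\le C\epsilon^2\|P\Sigma\|_2 .$$

By (S3), the first term in the bound is at most $-n(c\epsilon-C\epsilon^2)[P]^2$. The second is at most $-2L(1-C\epsilon)\operatorname{tr}\Sigma P$. Fix $\epsilon$ small and absorb $CL[P]$ using $L^2\le n$. We obtain

$$|f|\le C\exp\big(-cn[P]^2-\tfrac12L\operatorname{tr}\Sigma P\big).\tag{S4}$$

Next we show that

$$\int e^{-cn[P]^2}dP\le Cn^{-p^2}\mathcal D_n .\tag{S5}$$

The region where $\|P^\circ\|$ exceeds a small constant contributes $O(e^{-cn})$. Elsewhere $P$ is close to $P_0\otimes1_q$, for a rank-$k$ projection $P_0$ on $\mathbb C^{2k}$. Let the $k$-element set $I$ index the largest Plücker coordinate of $P_0$. Then $\operatorname{ran}P$ is the graph over $\mathbb C^I\otimes\mathbb C^q$ of the bounded matrix $Z'=P_{I^cI}P_{II}^{-1}$. The Leibniz rule gives $[Z']\le C[P]$.

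Suppose $I$ contains $1+e_i$ of the two copies of the label $i$, so that $\sum_ie_i=0$. Integration over bounded $Z'$ shows that this chart contributes at most

$$Cn^{k^2-p^2}\prod_{i<j}\mu_{ij}^{-2+2e_ie_j}.$$

The kernel $e^{-x|z-z'|}$ is positive definite on $\mathbb C$. Hence

$$\sum_{i,j}e_ie_j\log\mu_{ij}=-\int_0^\infty\sum_{i,j}e_ie_j\,e^{-xn|z_i-z_j|}\,\frac{e^{-x}dx}x\le0 .$$

This proves (S5).

### D. Dominant region

Put $|Z|_L^2=n[Z]^2+L\|Z\|_2^2$ and $\mathcal G=\int e^{-|Z|_L^2}dZ$. Direct integration gives

$$cL^{-k^2}n^{-p^2}\mathcal D_n\le\mathcal G\le Cn^{-p^2}\mathcal D_n .$$

Where $\|Z\|>1$, we have $\operatorname{tr}\Sigma P\ge1/2$. By (S4) and (S5), this region contributes at most $Ce^{-L/4}L^{k^2}\mathcal G$ to the integral. Where $\|Z\|\le1$, (S4) gives $|f|\le Ce^{-c|Z|_L^2}$. The part of that region with $|Z|_L>R$ contributes at most $Ce^{-cR^2}\mathcal G$.

Finally, let $|Z|_L\le R$, with $1\le R^2\ll L$. Write $f=\det(1+M\Xi)$, where

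$$M=(1+Z_v^*Z)^{-1}Z_v^*,\qquad\Xi=s\mathbb AZ\mathbb A^*-Z.$$

We have $\|Z\|^2\le R^2/L$ and $|M-Z_v^*|_L\le C\|Z\|^2|Z|_L$. Also

$$\operatorname{Tr}\Xi^*\Xi=n(1-s)^2\|Z\|_2^2+2ns\operatorname{Re}\operatorname{tr}Z^*(1-\Phi_{\mathbb A})Z\le C|Z|_L^2 .$$

Expanding the logarithm and using (S3) yields

$$\log f=-n\operatorname{tr}Z_v^*(1-s\Phi_\theta)Z+O(R^4/L).$$

The volume factor is $1+O(R^2/L)$. By (S3), the form $n\operatorname{tr}Z_v^*(1-s\Phi_\theta)Z$ has real part at least $c|Z|_L^2$ and modulus at most $C|Z|_L^2$. Its eigenvalues relative to $|\cdot|_L^2$ thus have modulus $\asymp1$, and its Gaussian integral has modulus $\asymp\mathcal G$.

Choose $R$ large and then $L$ large. The Gaussian term dominates all errors, so $K(s)\asymp c_n\mathcal G\asymp\mathcal D_n$. This proves Lemma 2. ∎

## III. Thermalization of all eigenstates

**Lemma 3.** *For each $\epsilon>0$ there is $c_\epsilon>0$ with the following property, for large $N$ and any deterministic $T$ with $\|T\|\le1$. With probability at least $1-e^{-c_\epsilon N}$, every orthonormal $k$-frame $\Psi$ of eigenvectors of $U$ satisfies $|\Psi^*T\Psi-\tau(T)|<\epsilon$.*

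*Proof.* Let $\mathcal O\subset\mathbb C^{kD}$ be the $1/N$-neighborhood of the set of frames in $\mathcal S$ that violate the inequality. Let $g$ be the normalized Gaussian density proportional to $e^{-N^6\|\phi\|^2}$. For fixed $\theta$, put $\mathbb U=\mathbb VW$ and

$$I(W)=\int_{\mathcal O}g(\phi-\mathbb U\phi)\,d\phi .$$

Suppose a violating frame satisfies $\|\Psi-\mathbb U\Psi\|\le N^{-3}$. Restricting to the ball around $\Psi$ and symmetrizing gives

$$I\ge e^{-1}\int_{\|\phi\|\le1/N}g\big((1-\mathbb U)\phi\big)\,d\phi .$$

With $s=1-1/N$, we have $\|(1-\mathbb U)\phi\|^2\le s^{-1}\|(1-s\mathbb U)\phi\|^2$. Substitute $\xi=s^{-1/2}(1-s\mathbb U)\phi$. The new domain contains the ball $\|\xi\|\le N^{-2}$, which carries almost all the mass of $g$. Hence

$$I(W)\,|\det(1-s\mathbb U)|^2\ge c .\tag{S6}$$

We now show that $\mathbb EI$ is exponentially small. Write (S1) as $d\phi=d\rho\,\nu_\rho(d\phi)$, and fix a point $\phi_\rho$ in each fiber. The vector $W\phi$ is uniform on the fiber of $\phi$, so

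$$\mathbb EI=\int d\rho\ \mathbb E\int_{\mathcal O}g(\phi-\phi')\,\nu_\rho(d\phi),\qquad\phi'=\mathbb VW\phi_\rho .$$

Only a bounded set of $\rho$ contributes.

Without the restriction to $\mathcal O$, the inner integral is the value at $\rho$ of a noncentral Wishart density. The characteristic function of that law is bounded in modulus by $|\det(1-iN^{-6}H)|^{-N}$, where $H$ is $p\times p$ Hermitian. By Fourier inversion, the inner integral is always at most $N^C$. Moreover, it is at most $e^{-N}$ unless $\phi'$ lies within $1/N$ of some $\phi\in\mathcal O$ with $\rho(\phi)=\rho$.

A real $1$-Lipschitz function on $\mathrm U(N)$ deviates from its mean by more than $x$ with probability at most $2e^{-cNx^2}$ [17]. So for any fixed $\epsilon'>0$, outside an exponentially unlikely event,

$$\|\rho(\phi')-\Phi_\theta(\rho)\|\le\epsilon',\qquad|\phi'^*T\phi'-\tau(T\mathbb V\,q\rho\,\mathbb V^*)|\le\epsilon' .$$

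Suppose a nearby $\phi\in\mathcal O$ with $\rho(\phi)=\rho$ existed. Then $\rho-\Phi_\theta(\rho)=O(\epsilon')$, and the gap gives $\rho^\circ=O(\epsilon')$. Since $\phi$ is almost a frame, $q\rho=1+O(\epsilon')$. Thus $\phi^*T\phi=\tau(T)+O(\epsilon')$, which contradicts $\phi\in\mathcal O$ if $\epsilon'\ll\epsilon$. Therefore $\mathbb EI\le e^{-c_\epsilon N}$.

By Lemma 2, $\mathbb E|\det(1-s\mathbb U)|^2=K(s^2)\le CN^{k^2}$. By Cauchy–Schwarz, the event (S6) has exponentially small probability. A union bound over a net of $O(N^{3k})$ values of $\theta$ finishes the proof. ∎

## IV. Kac–Rice representation

### A. Exact density

Fix a small constant $\epsilon_0$. Call $\Psi\in\mathcal S$ *typical* if

$$|\psi_i^*A\psi_j-\delta_{ij}\langle A\rangle|<\epsilon_0$$

for all $i,j$ and all $A=bVb'V^*$, where $b,b'$ are matrix units of $\mathcal B$. Let $\mathcal S_0$ be the open set of typical frames. On it, $r=O(\epsilon_0)$. By Lemma 3, with probability at least $1-e^{-cN}$ all frames of eigenvectors are typical.

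The eigenvalue equations read $W\Psi=\mathbb V^*\Psi$. They can be solved for $W$ exactly when

$$\Gamma_\theta(\Psi):=\rho(\Psi)-\rho(\mathbb V^*\Psi)=0 .$$

The map $\Gamma_\theta$ sends $\mathcal S$ to the Hermitian part of $M_p^\circ$. We claim that it is a submersion on $\mathcal S_0$. Otherwise, Lagrange multipliers give Hermitian $\beta\in M_p^\circ\setminus\{0\}$ and $\nu\in M_k$ with $(\beta-\mathbb V\beta\mathbb V^*-\nu)\Psi=0$. But for typical $\Psi$, the squared norm of this vector is at least

$$2\eta\,\tau(\beta^2)+\tau(\nu^2)-C\epsilon_0\,\tau(\beta^2+\nu^2)>0 .$$

So $\delta(\Gamma_\theta(\Psi))\,d\Psi$ is a well-defined measure on $\mathcal S_0$. On its support, define

$$\mathcal J_\theta(\Psi)=\mathbb E\Big[\prod_{i=1}^k\big|\det(z_i-U^\perp)\big|^2\ \Big|\ W\Psi=\mathbb V^*\Psi\Big].$$

Here $U^\perp$ is the restriction of $U$ to $\{\psi_1,\dots,\psi_k\}^\perp$. The conditional law of $W$ is the invariant measure on a coset of $\mathrm U(N-p)$.

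**Lemma 4.** *The spectrum of $U$ is almost surely simple. On $\{\Psi\in\mathcal S_0\}$, the joint law of $(\theta,\Psi)$ is*

$$C_N\prod_{i<j}|z_i-z_j|^2\;\mathcal J_\theta(\Psi)\,(\det\rho(\Psi))^{p-N}\,\delta(\Gamma_\theta(\Psi))\,d\Psi\,d\theta,\tag{S7}$$

*where $C_N$ does not depend on $\theta$ or $\Psi$.*

*Proof.* Regard $W\Psi=\mathbb V^*\Psi$ as an equation in $(W,\theta,\Psi)$ between two points of $\mathcal S$. It is transversal for $\Psi\in\mathcal S_0$, because $W$ acts transitively on the fibers of $\rho$ and $\Gamma_\theta$ is a submersion. Thus

$$\delta_{\mathcal S}(W\Psi,\mathbb V^*\Psi)\,dW\,d\theta\,d\Psi$$

is a smooth measure on the manifold of solutions. We disintegrate it in two ways by the coarea formula.

First fix $W$. Vary $\psi_j$ by $\sum_i\psi_ia_{ij}+\xi_j$, with $a$ anti-Hermitian and $\xi_j$ orthogonal to the frame. The variation of $U\psi_j-z_j\psi_j$ is

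$$\sum_i(z_i-z_j)a_{ij}\psi_i-iz_j\,\delta\theta_j\,\psi_j+(U^\perp-z_j)\xi_j .$$

Transverse to the phase rotations $a_{jj}$, the Jacobian is a constant times

$$J=\prod_{i<j}|z_i-z_j|^2\prod_j|\det(z_j-U^\perp)|^2 .$$

By Sard's theorem, for almost every $W$ we have $J\ne0$ at all typical solutions. With Lemma 3, the spectrum is simple with positive probability. The discriminant is real analytic in $W$, so the spectrum is simple almost surely. Multiplying the measure by $J$ therefore counts each typical ordered tuple of eigenstates once, with uniform phases, up to a constant.

Now integrate over $W$ first. In the coordinates (S1), the function $\delta_{\mathcal S}$ is a constant times $(\det\rho)^{p-N}\delta(\Gamma_\theta)$ times the delta function of the two $p$-frames. Integrating the latter over $W$ gives the conditional expectation. This is (S7). ∎

### B. Pre-exponential factor

**Lemma 5.** *(i) If $\Psi\in\mathcal S_0$ and $\Gamma_\theta(\Psi)=0$, then $\mathcal J_\theta(\Psi)\asymp\mathcal D_N(\theta)$.*

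*(ii) For such $\Psi$, with $\rho=\rho(\Psi)$,*

$$\mathcal J_\theta(\Psi)=\mathcal D_N(\theta)\;\omega_\theta\big(\rho^{-1/2}\Psi,\ \rho^{-1/2}\mathbb V^*\Psi,\ \Psi\big).$$

*Here $\omega_\theta$ is a polynomial of degree at most $C$ in $\xi\in\mathbb C^{3kD}$ and $\bar\xi$, and $|\omega_\theta(\xi)|\le C(1+\|\xi\|)^C$.*

*Proof.* Take unrelated $p$-frames $\mathsf x,\mathsf y$ in $\mathbb C^N$ and a frame $\Psi\in\mathcal S$. Put $\Pi_\Psi=\sum_i\psi_i\psi_i^*$ and

$$\Omega(\mathsf x,\mathsf y,\Psi)=\mathbb E\Big[\prod_i\big|\det\big(1-\bar z_i(1-\Pi_\Psi)VW\big)\big|^2\ \Big|\ W\mathsf x=\mathsf y\Big].$$

At the arguments in (ii), $\Omega$ equals $\mathcal J_\theta(\Psi)$.

*Upper bound.* Replace $(1-\Pi_\Psi)V$ by $V_\zeta=(1-(1-\zeta)\Pi_\Psi)V$. The expectation is subharmonic in $\zeta$, so it suffices to bound it for $|\zeta|=1$, where $V_\zeta$ is unitary.

Write $W=W_1(W'\oplus1)$. Here $W_1\mathsf x=\mathsf y$, the rank of $W_1-1$ is at most $2p$, and $W'$ is Haar on $\mathsf x^\perp\cong\mathbb C^{N-p}$. Decompose $\tilde V=V_\zeta W_1$ into blocks along $\mathcal H_1=\mathsf x^\perp\otimes\mathbb C^q$ and its orthogonal complement $\mathcal H_2$. Schur's formula gives

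$$\det\big(1-\bar z\tilde V(W'\oplus1)\big)=\det(1-\bar z\tilde V_{22})\,\det(1-A_zW'),\tag{S8}$$

$$A_z=\bar z\tilde V_{11}+\bar z^2\tilde V_{12}(1-\bar z\tilde V_{22})^{-1}\tilde V_{21}.$$

If the inverse does not exist, $\bar z\tilde V$ fixes a vector of $\mathcal H_2$ and the left side vanishes. Otherwise $A_z$ is unitary, because for each $x\in\mathcal H_1$ there is $y\in\mathcal H_2$ with $\bar z\tilde V(x+y)=A_zx+y$.

The unitary $A_z\oplus1$ differs from $\bar zV$ by a matrix of bounded rank. So $\mathbb A=\bigoplus_iA_{z_i}$ satisfies the hypothesis of Lemma 2. Since $\dim\mathcal H_2$ is bounded, $\Omega\le C\mathcal D_N$.

*Lower bound.* At the arguments in (ii), take $\tilde V=VW_1$. Then $\mathcal H_2$ is spanned by the vectors $b\psi_j$, $b\in\mathcal B$, and

$$\tilde Vb\psi_j=z_jVbV^*\psi_j .$$

Apply (S8) on $\{\psi_1,\dots,\psi_k\}^\perp$, removing these eigenvectors from $\mathcal H_2$. By typicality, the remaining block $\tilde V_{22}$ is within $O(\epsilon_0)$ of $\bigoplus_jz_j\Phi$ acting on traceless matrices. Its norm is thus at most $1-\eta/2$, and $|\det(1-\bar z\tilde V_{22})|\ge c$. Lemma 2 now gives (i).

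*Degree.* Each determinant is affine in each $\psi_i\psi_i^*$, so $\Omega$ has bounded degree in $\Psi$.

As a function of $W$, the integrand is a matrix coefficient of $(\bigwedge\mathbb C^N)^{\otimes p}\otimes\overline{(\bigwedge\mathbb C^N)}^{\otimes p}$. The highest weights that occur have entries in $[-p,p]$. Only representations with a $\mathrm U(N-p)$-fixed vector survive the conditional expectation. By the interlacing rule, their highest weights have at most $p$ positive and $p$ negative entries.

The integrand may therefore be replaced by a polynomial of degree at most $2p^2$ in $W,\bar W$. By the Weingarten formula [18], its conditional expectation is a polynomial of bounded degree in $\mathsf y\mathsf x^*$, $1-\mathsf x\mathsf x^*$ and $1-\mathsf y\mathsf y^*$. Here frames are viewed as $N\times p$ matrices.

*Extension.* It remains to extend $\Omega$ away from frames without losing the bound. Let $h$ be a polynomial of bounded degree in $X\in\mathbb C^{N\times p}$ and $\bar X$. Consider the operators

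$$\Delta_{ab}=\sum_\mu\partial_{\bar X_{\mu a}}\partial_{X_{\mu b}} .$$

In the Fock inner product, they are adjoint to multiplication by the entries of $X^*X$. By induction on the degree, $h$ agrees on $\{X^*X=1\}$ with a polynomial $\tilde h$ of no larger degree that is annihilated by all $\Delta_{ab}$.

Fix a $p$-dimensional subspace $\mathcal K\subset\mathbb C^N$ and a contraction $X$ with columns in $\mathcal K$. Average $\tilde h$ over the frames $X+\mathsf e(1-X^*X)^{1/2}$, where $\mathsf e$ is a uniform $p$-frame in $\mathcal K^\perp$. By the Weingarten formula, the average is $\tilde h(X)$ plus a bounded number of terms. Each term has a coefficient $O(N^{-j})$ with $j\ge1$, a product of $j$ entries of $1-X^*X$, and $j$ partial Laplacians $\Delta_{ab}^{\mathcal K^\perp}$ applied to $\tilde h$ at $X$.

On $\tilde h$ and its derivatives, $\Delta_{ab}^{\mathcal K^\perp}=-\Delta_{ab}^{\mathcal K}$. So the average is obtained from the restriction of $\tilde h$ to $\mathcal K^p$ by an operator $1+O(1/N)$, acting on a polynomial space of fixed dimension. Since $\mathcal K$ was arbitrary,

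$$\sup_{\|X\|\le1}|\tilde h|\le2\sup_{X^*X=1}|h| .$$

In particular $\tilde h$ is unique, and depends linearly on $h$.

Apply this extension to the three arguments of $\Omega/\mathcal D_N$ in turn, with $(D,k)$ in place of $(N,p)$ for the last. The result $\omega_\theta$ has bounded degree and is bounded on the unit ball. Restriction to lines gives the growth bound. ∎

## V. Saddle point

### A. Reduction to a fixed number of variables

Let $0\le\chi\le1$ be continuous, with $\chi(r)=1$ for $\|r\|\le r_0/2$ and $\chi(r)=0$ for $\|r\|\ge r_0$. The small constant $r_0$ is fixed below, and we take $\epsilon_0\ll r_0$.

Let $\mathsf m_\theta$ be a weak limit point of the measures

$$\chi(r)\,(\det\rho)^{p-N}\,\delta_h(\Gamma_\theta(\Psi))\,d\Psi$$

on $\mathcal S$, where $\delta_h\ge0$ is a compactly supported approximate identity and $h\to0$. On $\mathcal S_0$ it is the measure in (S7). For a polynomial $\omega$ with the bounds of Lemma 5(ii), put

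$$\mathcal Z_\omega(T)=\int\omega\big(\rho^{-1/2}\Psi,\rho^{-1/2}\mathbb V^*\Psi,\Psi\big)\,e^{D\Psi^*T\Psi}\,d\mathsf m_\theta .$$

We impose $q\rho(\Psi)=1+r$ and $q\rho(\mathbb V^*\Psi)^\circ=r$ by Laplace inversion, with multipliers $1+\alpha\in M_p$ and $\beta\in M_p^\circ$. The integral over $\Psi\in\mathbb C^{kD}$ is then Gaussian. Write

$$\hat\beta=\mathbb V\beta\mathbb V^*,\qquad M=1+\alpha+\hat\beta-T .$$

After rescaling $\mathsf m_\theta$ by a positive constant independent of $\theta$, we obtain

$$\mathcal Z_\omega(T)=D^{d/2}\int\chi(r)\,\mathcal A\,e^{DS}\,dy,\tag{S9}$$

$$S=\tau\big[(1+\alpha+\beta)(1+r)-1-\log(1+r)-\log M\big].\tag{S10}$$

The variable $y=(r,a,b)$ consists of Hermitian matrices $r,b\in M_p^\circ$ and $a\in M_p$. Its real dimension $d$ is fixed. The contours are $\alpha=\alpha_0+ia$ and $\beta=\beta_0+ib$, with any small Hermitian $\alpha_0,\beta_0$, which may depend on $r$.

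The bounds below show that the inversion converges absolutely. The joint density of the constrained variables is therefore continuous. This justifies the limit $h\to0$ and the existence of $\mathsf m_\theta$.

The amplitude $\mathcal A$ is $\det(1+r)^p$ times the Wick average of $\omega$. The covariance of the three arguments of $\omega$ is $\mathcal C/D$, where $\rho=(1+r)/q$ and

$$\mathcal C=\begin{pmatrix}\rho^{-1/2}\\\rho^{-1/2}\mathbb V^*\\1\end{pmatrix}M^{-1}\begin{pmatrix}\rho^{-1/2}&\mathbb V\rho^{-1/2}&1\end{pmatrix}.$$

The Wick average is a polynomial of bounded degree in $\mathcal C$. For any positive $\mathcal C$ of bounded norm it is $O(1)$, by the growth bound on $\omega$.

A general $\mathcal C$ of bounded norm equals $\mathcal C_1-\mathcal C_2+i\mathcal C_3-i\mathcal C_4$, with bounded positive $\mathcal C_l$. The Wick average at $\sum_lx_l\mathcal C_l$ is a polynomial of bounded degree that is $O(1)$ on $[0,1]^4$. It is therefore $O(1)$ at $x=(1,-1,i,-i)$. Thus $\mathcal A$ is holomorphic and bounded wherever $\|r\|<1/2$ and $\operatorname{Re}M>1/2$, including for complex $r$.

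### B. Choice of contour

At $T=0$, the action has no constant or linear term. Its quadratic part is

$$S_2=\tau\big[(\alpha+\beta)r+\tfrac12r^2+\tfrac12(\alpha+\hat\beta)^2\big].$$

For Hermitian $\alpha,\beta$, the gap gives $\tau[(\alpha+\hat\beta)^2]\ge\eta\,\tau(\alpha^2+\beta^2)$. Let $(\alpha_0(r),\beta_0(r))$ minimize $S_2$ over Hermitian $\alpha,\beta$. It is a bounded linear function of $r$.

The trial point $\beta=-\eta r$, $\alpha=-r-\Phi_\theta\beta$ shows that the minimum is at most

$$\tau[(\beta-\Phi_\theta\beta)r]+\tfrac12\tau(\beta^2)\le-\tfrac12\eta^2\tau(r^2).$$

With this choice of contour, $S_2$ is a real and uniformly negative definite form in $y$.

For the global bound at $T=0$, write $M=M_0+i(a+\hat b)$ and put $H=M_0^{-1/2}(a+\hat b)M_0^{-1/2}$. Then $|\det M|^2=(\det M_0)^2\det(1+H^2)$. Both $\tau(H^2)$ and $\|H\|^2$ are comparable to $\|a\|^2+\|b\|^2$. For small $r_0$ and $\|r\|\le r_0$, it follows that

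$$\operatorname{Re}S(y;0)\le-c\|r\|^2-c\log\big(1+\|a\|^2+\|b\|^2\big).$$

Also $|S(y;T)-S(y;0)|\le C\|T\|$ for small $T$. So the complement of a small fixed ball $|y|\le r_1$, on which $\chi=1$, contributes $O(e^{-cD+CD\|T\|})$ to (S9).

The action is holomorphic and bounded on a fixed complex neighborhood of $(y,T)=0$, with the operator norm on $T$. Its Hessian in $y$ is uniformly nondegenerate. The implicit function theorem gives a holomorphic critical point $y_*(T)=O(\|T\|)$, with critical value

$$S_*(T)=\tau(T)+O(\|T\|^2).$$

Translate the real ball by $y_*(T)$. For small $\|T\|$, the boundary terms are $O(e^{-cD})$. On the translated ball, $\operatorname{Re}(S-S_*)\le-c|y-y_*|^2$. This proves the first of the bounds

$$|\mathcal Z_\omega(T)|\le C\,|e^{DS_*(T)}|\quad(\|T\|\le c),\qquad\mathcal Z_1(0)\asymp1 .\tag{S11}$$

The second is Laplace's method at $T=0$, with amplitude $\det(1+r)^p$.

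### C. Conditional generating function

Take $\omega=1$ and small Hermitian $T$ in (S11). Chernoff's inequality gives $\mathsf m_\theta(\mathcal S\setminus\mathcal S_0)\le e^{-cD}$. Now take $\omega=\omega_\theta$, which is bounded on the support of $\mathsf m_\theta$. Lemma 5 and (S11) give, for sufficiently small $\|T\|$,

$$\int_{\mathcal S_0}\mathcal J_\theta\,d\mathsf m_\theta\asymp\mathcal D_N,\qquad\Big|\int_{\mathcal S_0}\mathcal J_\theta\,e^{D\Psi^*T\Psi}\,d\mathsf m_\theta\Big|\le C\mathcal D_N\,|e^{DS_*(T)}| .\tag{S12}$$

By (S7) and (S12), the event $\{\Psi\in\mathcal S_0\}$ contributes to the law of $\theta$ a density

$$p_0(\theta)\asymp C_N'\prod_{i<j}\min(1,D|z_i-z_j|)^2 .$$

Its total mass is at least $1-e^{-c_1D}$ for some $c_1>0$. Hence $C_N'\asymp1$.

The complementary event contributes a measure of mass at most $e^{-c_1D}$. Let $p_1$ be the density of its absolutely continuous part. Define $\Theta$ by removing three sets: a null set carrying its singular part, the diagonals, and $\{p_1>e^{-c_1D/2}p_0\}$.

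Then $\int_{\Theta^c}p_0\le e^{-c_1D/2}$, so $\Theta^c$ has exponentially small probability. Its Lebesgue measure is also exponentially small, because the same is true of $\{p_0\le e^{-c_1D/4}\}$.

For $\theta\in\Theta$, consider the holomorphic function

$$h(T)=e^{-DS_*(T)}\,\mathbb E_\theta\,e^{D\Psi^*T\Psi}.$$

Typical frames contribute $O(1)$ to it, by (S12). The others contribute $O(e^{-c_1D/2+CD\|T\|})$. So $h$ is bounded on a ball of fixed radius. Since $h(0)=1$, Schwarz's lemma gives $|h(T)-1|\le C\|T\|$.

Taking the logarithm on a smaller ball proves the theorem with $S_*$ in place of $\Lambda_\theta$.

## VI. The saddle value and free cumulants

It remains to show that $S_*=\Lambda_\theta$. At the critical point, put $\varrho=1+r$ and $\mathsf G=M^{-1}$. Varying (S10) in $\alpha$, $\beta$ and $r$ gives

$$E(\mathsf G)=\varrho,\qquad E(\mathbb V^*\mathsf G\mathbb V)=\varrho,\qquad1+\alpha+\beta=\varrho^{-1}+\nu,\quad\nu\in M_k .\tag{S13}$$

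Variation in $\beta$ gives only the $M_p^\circ$ component of the second equation. Its remaining component follows from the first equation. Consequently

$$\mathsf G^{-1}=\varrho^{-1}+\nu+\hat\beta-\beta-T,\tag{S14}$$

and

$$\frac d{dx}S_*(xT)\Big|_{x=1}=\tau(T\mathsf G)=\tau[(1+\alpha+\beta)\varrho]-k=\operatorname{tr}\nu .\tag{S15}$$

From now on we work with formal power series in $T$. Their coefficients are $k\times k$ matrices over the algebra of Sec. I. Write $X_t=(\mathbb Vw)^tX(\mathbb Vw)^{-t}$, so that

$$(T_t)_{ij}=e^{-it(\theta_i-\theta_j)}T_{ij}(t),\qquad\beta_1=\hat\beta .$$

Lemma 1(i) remains true after tensoring with $M_k$, and we keep its notation. The first two equations in (S13) become

$$E_t\mathsf G_t=\varrho_t,\qquad E_{t+1}\mathsf G_t=\varrho_{t+1}.$$

Define $H_n\in\mathcal N_{<n}$ by

$$H_1=\mathsf G_0,\qquad H_{n+1}^{-1}=H_n^{-1}+\mathsf G_n^{-1}-\varrho_n^{-1}.$$

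We claim that $E_nH_n=\varrho_n$. This holds for $n=1$. Assuming it for $n$, write $H_n=(1+x)\varrho_n$ and $\mathsf G_n=(1+y)\varrho_n$. Here $x\in\mathcal N_{<n}$, $y\in\mathcal N_{\ge n}$ and $E_nx=E_ny=0$. The algebraic identity from Haagerup's proof of the additivity of the $R$-transform [19] gives

$$H_{n+1}=(1+y)(1-xy)^{-1}(1+x)\,\varrho_n .$$

Thus $H_{n+1}-\mathsf G_n$ is a sum of alternating words in $x,y$ that contain at least one $x$, multiplied by $\varrho_n$. By freeness with amalgamation, such words are orthogonal to $\mathcal N_{\ge n}$. That algebra contains the range of $E_{n+1}$. Hence $E_{n+1}H_{n+1}=E_{n+1}\mathsf G_n=\varrho_{n+1}$, and the claim follows.

By (S14), the recursion telescopes:

$$H_n^{-1}=1+\sum_{t=0}^{n-1}\nu_t-Y_n,\qquad Y_n=\sum_{t=0}^{n-1}T_t+\beta-\beta_n+1-\varrho^{-1}.$$

Let $\mathcal E$ be the $M_k$-valued expectation that applies $\langle\cdot\rangle$ to each entry. The claim implies $\mathcal E(H_n)=\mathcal E(\varrho_n)=1$.

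We use the matrix-valued $R$-transform identity [15, Ch. 9] in the following form. If the series $Y$ has no constant term, then the equation $\mathcal E[(1+R-Y)^{-1}]=1$ has a unique $M_k$-valued solution $R$ without constant term, namely

$$R_{ij}=\sum_{m\ge1}\ \sum_{i_2,\dots,i_m}\kappa_m(Y_{ii_2},Y_{i_2i_3},\dots,Y_{i_mj}).$$

Apply this to $Y_n$ and take the trace. Since $\operatorname{tr}\nu_t=\operatorname{tr}\nu$,

$$n\operatorname{tr}\nu=\sum_{m\ge1}\ \sum_{i_1,\dots,i_m}\kappa_m\big((Y_n)_{i_1i_2},\dots,(Y_n)_{i_mi_1}\big).$$

Fix an order in $T$, divide by $n$, and let $n\to\infty$. A term containing $\beta$, $\beta_n$ or $1-\varrho^{-1}$ has one time pinned at $0$ or $n$. By Lemma 1(ii), these terms sum to $O(1)$ and disappear in the limit. By stationarity and the same lemma, the other terms give

$$\operatorname{tr}\nu=\sum_{m\ge1}\ \sum_{i_1,\dots,i_m}F_m(T_{i_1i_2},\dots,T_{i_mi_1};\theta_{i_1},\dots,\theta_{i_m}).$$

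By (S15) and $S_*(0)=0$, the Taylor series of $S_*$ is (4). It converges for $\|T\|\le c$, because $S_*$ is holomorphic on a slightly larger ball. This completes the proof of the theorem. ∎

## References

[1] A. Altland, F. Divi, T. Micklitz, and M. Rezaei, *Freeness reined in by a single qubit*, arXiv:2512.13803.

[2] L. Foini and J. Kurchan, Phys. Rev. E **99**, 042139 (2019).

[3] S. Pappalardi, L. Foini, and J. Kurchan, Phys. Rev. Lett. **129**, 170603 (2022).

[4] D. Hahn, D. J. Luitz, and J. T. Chalker, Phys. Rev. X **14**, 031029 (2024).

[5] A. Guionnet and M. Maïda, J. Funct. Anal. **222**, 435 (2005).

[6] B. Collins and P. Śniady, Ann. Inst. H. Poincaré Probab. Statist. **43**, 139 (2007).

[7] A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. Mézard, and L. Zdeborová, J. Stat. Mech. (2019) 113301.

[8] G. Cipolloni, L. Erdős, and D. Schröder, Commun. Math. Phys. **388**, 1005 (2021); Ann. Probab. **50**, 984 (2022).

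[9] A. Guionnet, J. Huang, and X. Wang, *Bulk universality for polynomials of Wigner matrices*, arXiv:2612.10014.

[10] F. Fritzsch and P. W. Claeys, *Free probability in a minimal quantum circuit model*, arXiv:2506.11197.

[11] F. Fritzsch, G. O. Alves, M. A. Rampp, and P. W. Claeys, *Free cumulants and full eigenstate thermalization from boundary scrambling*, arXiv:2509.08060.

[12] Y. V. Fyodorov, *Kac–Rice inspired approach to non-Hermitian random matrices*, arXiv:2506.21058.

[13] Y. V. Fyodorov, M. Shcherbina, and T. Shcherbina, *Eigenvector occupation statistics and extremes in the Rosenzweig–Porter model*, arXiv:2611.12858.

[14] M. R. Zirnbauer, J. Phys. A **29**, 7113 (1996).

[15] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).

[16] M. Feingold and A. Peres, Phys. Rev. A **34**, 591 (1986); B. Eckhardt, S. Fishman, J. Keating, O. Agam, J. Main, and K. Müller, Phys. Rev. E **52**, 5893 (1995).

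[17] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019), Ch. 5.

[18] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[19] U. Haagerup, in *Free Probability Theory*, Fields Inst. Commun. **12**, 127 (1997).
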